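# A Short Proof of Realizability for Geometry-Aware Simplicial Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Simplicial Weisfeiler–Lehman (GSWL) test of Wang and Rieck describes what geometry-aware simplicial message passing can distinguish. No network separates more complexes than the test, and on any finite family some network separates exactly the same ones. Results of this kind are usually proved by building the network one layer at a time. We show that this construction can be omitted: once the colors are renamed as logarithms of distinct primes, the test *is* a network. This gives (i) a one-paragraph proof of realizability that needs no auxiliary lemma, and (ii) a stronger conclusion, with hidden dimension one, identity messages, and a single update map for all layers. We also obtain exact sampled values of the Euler Characteristic Transform (ECT) from one linear formula, without using color refinement.

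## 1 Introduction

Color refinement, or the Weisfeiler–Lehman (WL) test [10], is the standard yardstick for message-passing networks on graphs [6, 11] and simplicial complexes [2]. Wang and Rieck [9] carried this comparison over to complexes with vertex coordinates. Their main result has two parts. GSWL bounds the expressivity of their architecture, and the bound is attained on every finite family. The first part is a routine induction. The second, *finite-family realizability*, is proved by constructing a network of hidden dimension $H\ge 3m$, where $m$ is the largest number of colors in one round.

Realizability proofs usually treat the test and the network as two processes to be kept in step. Each round encodes the current states, chooses a new layer, and restores an invariant. We make one choice instead, before any layer is considered. We name the colors of *all* rounds by numbers whose sums determine their summands. A hash of multisets is then a function of sums, which is exactly what a layer computes.

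**Our contributions.** We keep the architecture and hypotheses of [9].

1. **Realizability by renaming:** We prove finite-family realizability for every depth, every initialization allowed in [9], and every $H\ge1$ (Theorem 2). Beyond its hypothesis, the proof uses only unique prime factorization.
2. **The ECT without colors:** When the depth is at least the dimension of the complexes, a fixed linear layer suffices. It yields the sampled ECT theorem of [9], the completeness of GSWL, and a second proof of realizability in this range (Section 5).
3. **The limit of linearity:** At smaller depths, affine layers can fail (Proposition 1). The general proof therefore cannot also dispense with its one nonlinear layer map.

**Related work.** Xu et al. [11] and Morris et al. [6] proved the corresponding result for graphs, and Bodnar et al. [2] proved it for abstract complexes. Scalar states are not new. Scarselli et al. [7] and D'Inverno et al. [4] use scalar codes of unfolding trees, and Amir et al. [1] match WL in dimension one with analytic activations.

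Closest to our argument is the short proof of Bravo, Kozachinskiy, and Rojas [3]. They observe that states need only be linearly independent over $\mathbb Q$, and they restore this independence after each layer. Sums of logarithms of primes were used to hash color multisets by Kersting et al. [5]. We use both ideas, and we follow [9] in prescribing the states and interpolating the maps. Our simplification is that one assignment of names replaces the entire layer-by-layer construction.

> After the colors are renamed, the recursion defining GSWL and the recursion defining the network are the same equation.

## 2 Background

### 2.1 Embedded simplicial complexes

An *embedded complex* is a finite abstract simplicial complex $K$ with vertex coordinates $\mathbf x_v\in\mathbb R^d$ whose simplex-wise affine extension is injective. Our proofs use only that distinct vertices have distinct coordinates.

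Simplices are nonempty sets of vertices, and $\mathbf x(\sigma):=\{\mathbf x_v:v\in\sigma\}$. The set $\partial\sigma$ consists of the faces of $\sigma$ one dimension lower, and $\operatorname{coface}(\sigma)$ consists of the simplices one dimension higher that contain $\sigma$. Either set may be empty. We write $K_1\cong K_2$ if some simplicial isomorphism preserves all vertex coordinates.

### 2.2 The Euler characteristic transform

For $\nu\in S^{d-1}$ and $t\in\mathbb R$, the ECT [8] is

$$
\operatorname{ECT}(K)(\nu,t)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\,\mathbf 1\Big\{\max_{y\in\mathbf x(\sigma)}y\cdot\nu\le t\Big\}.\tag{1}
$$

## 3 The geometric simplicial Weisfeiler–Lehman test

**Definition 1 (GSWL [9]).** A vertex $v$ has initial color $c^{(0)}_v=(0,\mathbf x_v)$. A simplex $\sigma$ of dimension $k\ge1$ has initial color $c^{(0)}_\sigma=(k,\Phi_k(\mathbf x(\sigma)))$, where $\Phi_k$ is any fixed feature map. Later colors are

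$$
c^{(\ell+1)}_\sigma=\operatorname{HASH}\Big(c^{(\ell)}_\sigma,\ \{\!\{c^{(\ell)}_\tau:\tau\in\partial\sigma\}\!\},\ \{\!\{c^{(\ell)}_\rho:\rho\in\operatorname{coface}(\sigma)\}\!\}\Big),\tag{2}
$$

where $\operatorname{HASH}$ is injective. All complexes use the same $\Phi_k$ and $\operatorname{HASH}$. We write $K_1\equiv_LK_2$ if the two complexes have the same multiset of round-$L$ colors.

As in [9], distinct initial colors are presented to a network as distinct points of some $\mathbb R^p$. The initialization is *minimal* if every $\Phi_k$ is constant.

## 4 The architecture and its expressivity

The network of [9] has states in $\mathbb R^H$. It starts from $h^{(0)}_\sigma=E(c^{(0)}_\sigma)$ and computes

$$
h^{(\ell+1)}_\sigma=\mu_\ell\Big(h^{(\ell)}_\sigma,\ \sum_{\tau\in\partial\sigma}\phi_\ell(h^{(\ell)}_\tau),\ \sum_{\rho\in\operatorname{coface}(\sigma)}\psi_\ell(h^{(\ell)}_\rho)\Big).\tag{3}
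$$

Its *sum readout* is $z(K)=\sum_{\sigma\in K}\Psi(h^{(L)}_\sigma)$. For completeness we include the upper bound, whose proof is the standard one [6, 9, 11].

**Theorem 1 (Upper bound).** *If $K_1\equiv_LK_2$, then every network (3) produces the same multiset $\{\!\{(\dim\sigma,h^{(L)}_\sigma)\}\!\}$ on $K_1$ and $K_2$. Hence every readout that depends only on this multiset agrees on them.*

The converse uses the following hypothesis from [9].

**Definition 2 (Finite interpolation property).** A class of maps between Euclidean spaces has the *finite interpolation property* if any assignment of values to finitely many distinct points is attained by a member of the class.

**Theorem 2 (Finite-family realizability).** *Let $\mathcal F$ be a finite family of embedded complexes, let $L\ge0$, and let the maps of the network range over a class with the finite interpolation property. For every $H\ge1$, there are parameters such that*

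$$
z(K_1)=z(K_2)\iff K_1\equiv_LK_2\qquad\text{for all }K_1,K_2\in\mathcal F.
$$

*All layers can share their parameters, and the message and readout maps can be taken to fix every state that occurs.*

*Proof sketch.* Rename the $j$-th color as the logarithm of the $j$-th prime. Each multiset in (2) is then determined by its sum, so (2) has the form (3) with identity messages. The sum of the final colors determines their multiset for the same reason. Appendix A gives the full proof. ∎

The realizability theorem of [9] is the case $H\ge3m$.

## 5 Connection to the Euler characteristic transform

In [9], the ECT is reached by combining realizability with an inductive recovery of coordinates from colors. Neither step is needed.

### 5.1 A linear layer

Fix a finite family $\mathcal F$, and assign distinct primes $p(y)$ to the points $y$ that occur as vertex coordinates in $\mathcal F$. Consider the scalar network

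$$
h^{(0)}_\sigma=\begin{cases}\log p(\mathbf x_v)&\text{if }\sigma=\{v\},\\0&\text{otherwise,}\end{cases}
\qquad
h^{(\ell+1)}_\sigma=h^{(\ell)}_\sigma+\sum_{\tau\in\partial\sigma}h^{(\ell)}_\tau.\tag{4}
$$

**Lemma 1 (Closed form).** *If $\dim\sigma=k\le L$, then the network (4) satisfies*

$$
h^{(L)}_\sigma=\frac{L!}{(L-k)!}\sum_{y\in\mathbf x(\sigma)}\log p(y).
$$

*Consequently, among all simplices of dimension at most $L$ in $\mathcal F$, the state $h^{(L)}_\sigma$ and the set $\mathbf x(\sigma)$ determine each other.*

### 5.2 Exact realization on finite families

The next two results assume the finite interpolation property and hold for every $H\ge1$.

**Theorem 3 (Exact sampled ECT).** *Let $\mathcal F$ be a finite family of embedded complexes of dimension at most $L$, and let $\mathcal V\subset S^{d-1}$ and $T\subset\mathbb R$ be finite. There are parameters in (3) and a map $\Psi$ such that, for all $K\in\mathcal F$,*

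$$
\sum_{\sigma\in K}(-1)^{\dim\sigma}\Psi(h^{(L)}_\sigma)=\big(\operatorname{ECT}(K)(\nu,t)\big)_{(\nu,t)\in\mathcal V\times T}.
$$

**Corollary 1 (Completeness).** *For such a family, the network (4) has a sum readout for which $z(K_1)=z(K_2)$, $K_1\cong K_2$, and $K_1\equiv_LK_2$ are equivalent for all $K_1,K_2\in\mathcal F$.*

On a finite family of triangle meshes, for example, two linear layers between the encoder and the readout already match GSWL.

## 6 Comparison with earlier proofs

### 6.1 Steps removed

Table 1 lists the work that each realizability proof repeats in every round. The arguments of [11] and [3] are stated for graphs.

| Proof | Chosen in each round | Re-established in each round |
|---|---|---|
| Wang and Rieck [9] | A numbering of colors, two maps between coordinate blocks, and an update | States are the designated basis vectors in the first of three blocks |
| Xu et al. [11] | A multiset encoding that uses a size bound, and an injective update | States are an injective function of colors |
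| Bravo et al. [3] | A scale supplied by a lemma on analytic functions | States correspond to colors and are independent over $\mathbb Q$ |
| Theorem 2 | Nothing | Nothing beyond the equality of the two recursions |

*Table 1: Work per round in proofs of realizability.*

The removed work has not moved into the interpolation hypothesis. Our single update map is prescribed at no more points than the $L$ update maps of [9] together. The proof also gives both directions of the equivalence at once, without Theorem 1.

### 6.2 Limitations

As in [9], the parameters depend on $\mathcal F$ and arithmetic is exact. We make no claim about numerical stability or training. The analytic lemma of [3] handles a more restricted type of layer, so Theorem 2 does not replace their result.

One might hope to prove all of Theorem 2 with linear layers such as (4). This is impossible.

**Proposition 1 (Affine layers do not suffice).** *Under minimal initialization, there are three-dimensional embedded complexes $K_1\not\equiv_2K_2$ that no two-layer network with affine $\phi_\ell,\psi_\ell,\mu_\ell$ distinguishes, whatever the maps $E$ and $\Psi$.*

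None of the preceding results depends on this proposition.

## 7 Conclusion

Finite-family realizability follows from one renaming of the colors, and the hidden dimension need not grow with the family. Once the depth reaches the dimension of the complexes, a linear layer exposes the coordinates of every simplex, which gives both completeness and the sampled ECT. It would be interesting to know how much width is needed when states have bounded precision.

### AI use statement

This paper, including its proofs, was written by an AI system.

### Reproducibility statement

All results are theoretical and are proved in Appendix A. No proof invokes a result from the references.

## A Full proofs

Throughout, we identify $\mathbb R$ with the first coordinate axis of $\mathbb R^H$. Empty sums are zero.

### A.1 The main theorem

**Proof of Theorem 1 (Upper bound).** We show that two simplices with the same round-$\ell$ color, possibly in different complexes, have the same dimension and the same round-$\ell$ state. For $\ell=0$ this holds by definition. If the round-$(\ell+1)$ colors agree, then so do the three arguments of $\operatorname{HASH}$ in (2). By induction, the dimensions and the three arguments of $\mu_\ell$ in (3) agree, and hence so do the new states. The case $\ell=L$ gives the theorem. ∎

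**Proof of Theorem 2 (Finite-family realizability).** Assign distinct primes $p_c$ to the finitely many colors $c$ that occur in $\mathcal F$ in rounds $0,\dots,L$. Put $w(c)=\log p_c$, and put $w(M)=\sum_{c\in M}w(c)$ for a finite multiset $M$ of these colors. By unique factorization, $w(M)$ determines $M$. Therefore the rule

$$
\mu\big(w(c),\,w(M),\,w(M')\big)=w\big(\operatorname{HASH}(c,M,M')\big),
$$

imposed on the finitely many triples $(c,M,M')$ that appear in (2) for $K\in\mathcal F$ and $\ell<L$, prescribes values at distinct points. By finite interpolation, choose $\mu$ obeying this rule, $E$ agreeing with $w$ on the initial colors, and $\phi,\psi,\Psi$ fixing every $w(c)$. Use these maps in all layers. Applying $w$ to (2) shows that the numbers $w(c^{(\ell)}_\sigma)$ satisfy (3) and its initial condition, so they are the states $h^{(\ell)}_\sigma$. Thus

$$
z(K)=w\big(\{\!\{c^{(L)}_\sigma:\sigma\in K\}\!\}\big)\qquad\text{for all }K\in\mathcal F.
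$$

Since $w$ is injective on multisets, $z(K_1)=z(K_2)$ if and only if $K_1\equiv_LK_2$. ∎

### A.2 The linear layer and the ECT

**Proof of Lemma 1 (Closed form).** For $f\colon K\to\mathbb R$, let $(Bf)_\sigma=\sum_{\tau\in\partial\sigma}f_\tau$. Then

$$
h^{(L)}=(I+B)^Lh^{(0)}=\sum_{j=0}^L\binom LjB^jh^{(0)}.
$$

The value $(B^jh^{(0)})_\sigma$ sums $h^{(0)}$ over all ordered ways to delete $j$ vertices from $\sigma$ and leave a nonempty face. Since $h^{(0)}$ is supported on vertices, only $j=k$ contributes. Each vertex of $\sigma$ is left by exactly $k!$ deletion orders, which gives the formula.

It follows that $\exp h^{(L)}_\sigma$ is an integer whose prime divisors are exactly the $p(y)$ with $y\in\mathbf x(\sigma)$. So the state determines $\mathbf x(\sigma)$. Conversely, $\mathbf x(\sigma)$ determines $k=|\mathbf x(\sigma)|-1$, and hence the state. ∎

**Proof of Theorem 3 (Exact sampled ECT).** The network (4) has the form (3), with identity messages and $\mu_\ell(a,b,c)=a+b$. On $\mathcal F$, each of its maps is evaluated at finitely many points. We may therefore replace it by an interpolant from the given class without changing any state. By Lemma 1, the assignment

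$$
\Psi(h^{(L)}_\sigma)=\Big(\mathbf 1\Big\{\max_{y\in\mathbf x(\sigma)}y\cdot\nu\le t\Big\}\Big)_{(\nu,t)\in\mathcal V\times T}
$$

is well defined on the finitely many final states. Interpolate it and apply (1). ∎

**Proof of Corollary 1 (Completeness).** Index a standard basis by the coordinate sets of the simplices in $\mathcal F$. By Lemma 1 and interpolation, choose $\Psi$ to send $h^{(L)}_\sigma$ to the basis vector indexed by $\mathbf x(\sigma)$. Then $z(K)$ is the indicator vector of $\{\mathbf x(\sigma):\sigma\in K\}$.

If $z(K_1)=z(K_2)$, then matching vertices with equal coordinates is a bijection that carries the simplices of $K_1$ onto those of $K_2$. Hence $K_1\cong K_2$. Such an isomorphism preserves initial colors and incidences, and thus all colors, so $K_1\cong K_2$ implies $K_1\equiv_LK_2$. Finally, $K_1\equiv_LK_2$ implies $z(K_1)=z(K_2)$ by Theorem 1. ∎

### A.3 The limit of linearity

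**Proof of Proposition 1 (Affine layers do not suffice).**

*Construction.* The tetrahedra $T_s$ in the boundary of the four-dimensional cross-polytope are indexed by the vertices $s\in\{0,1\}^4$ of a cube. Its triangles correspond to the edges of the cube, so each lies in one $T_s$ of even parity and one of odd parity. Start both complexes with the full $2$-skeleton. Add the even tetrahedra to $K_1$ and the odd ones to $K_2$.

The five edges of the path

$$
0000,\quad1000,\quad1100,\quad1110,\quad1111,\quad0111
$$

specify five triangles. In both complexes, attach $3,1,1,2,2$ further tetrahedra to these triangles, respectively, each with its own new apex and with all its faces. Embed both complexes using the same $17$ affinely independent points of $\mathbb R^{16}$.

Call the number of cofaces of a triangle its *degree*. Every triangle has the same degree in both complexes. The faces of the $T_s$ on the path have degrees

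$$
\begin{aligned}
K_1&:\quad(4,1,1,1),\quad(2,2,1,1),\quad(3,3,1,1),\\
K_2&:\quad(4,2,1,1),\quad(3,2,1,1),\quad(3,1,1,1).
\end{aligned}
$$

The other five $T_s$ in each complex have pattern $(1,1,1,1)$. Every attached tetrahedron has a pattern $(j,1,1,1)$.

*GSWL separates the complexes.* The round-$2$ color of a tetrahedron determines its degree pattern, and $(2,2,1,1)$ occurs only in $K_1$.

*Affine layers do not.* The complexes have the same $2$-skeleton and the same triangle degrees. All tetrahedra share one state in round $0$ and one in round $1$. Hence each simplex common to both complexes has the same state in both through round $2$.

It remains to compare the $T_s$. Since $\mu_0$ is affine, the round-$1$ state of a triangle is an affine function of its degree. Since $\phi_1$ is affine, the round-$2$ state of $T_s$ depends only on the sum of its four face degrees. In both complexes these sums form the multiset $\{\!\{4,4,4,4,4,6,7,8\}\!\}$. The multisets of final states therefore agree in every dimension. ∎
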